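# Beyond the Estimation Floor: Sharp Horizon Laws for a Shared Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

Content exploration pays off through a slowly changing corpus, so experiments often end before its effect has settled. For a corpus with one turnover rate, Shen, Yan, Li and Zhu proved an estimation floor. Below a curvature threshold, a valid $1-\alpha$ confidence interval for the eventual effect is unbounded with probability at least $\frac12-\alpha$. With $N$ users, the threshold horizon scales as $N^{-1/5}$.

We make this floor exact and extend it to many rates and adaptive designs. In the original model, the bound at $95\%$ coverage rises from $0.45$ to $0.93$. With $k$ unknown rates, the horizon law is $N^{-1/(4k+1)}$. No adaptive design improves this exponent, and an explicit procedure attains the sharp constant for the standard experiment. For arbitrary mixtures of rates at least $\omega$, we determine the minimax relative error as $e^{-E}$, up to a polynomial in an explicit exponent $E$, uniformly in horizon, turnover and noise. The required horizon then falls only as $1/(\omega\log N)$ and stops falling at order $\omega^{-1/2}$.

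## 1 Introduction

Recommenders spend traffic on new videos partly to build the corpus that later viewers will watch. Measuring that benefit requires a co-diverted experiment, in which each arm has its own corpus [1, 2]. Such experiments are costly and short, so the eventual effect must be extrapolated.

Shen et al. [1] give two limits on this task. Their horizon-blindness theorem says that a stock with turnover $\omega$ shows at most a fraction $\omega T$ of its effect in $T$ periods. Their estimation floor (Theorem 2 of [1]) concerns the between-arm contrast

$$y_t=c+\Delta(1-e^{-\omega t})+\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}{\sim}N(0,s^2),\quad t=1,\dots,T,\tag{1}$$

with $c,\Delta,\omega$ unknown. Put $S_j=\sum_{t\le T}t^j$ and $\mathcal C=\Delta\omega^2\sqrt{S_4}/(2s)$. They prove that if $\mathcal C\le1$, any valid interval for $\Delta$ is unbounded above with probability at least $\frac12-\alpha$.

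This leaves three gaps. The bound is not tight, as the simulations in [1] indicate. It covers only an experiment that is switched once. It also assumes one rate. The response measured in [1] reaches $0.471$ of its limit after 7 days and $0.583$ after 21, whereas a single exponential through the first value would reach $0.85$.

Our three contributions address these gaps.

1. **The exact floor.** We find the smallest attainable probability of an unbounded interval in (1), at every parameter value. For $95\%$ intervals it is at least $0.93$ when $\mathcal C\le1$. The earlier conclusion persists up to $\mathcal C=10.6$ (Theorem 1).
2. **Several stocks and adaptive designs.** With $k$ rates the horizon law is $N^{-1/(4k+1)}$, and adaptive dosing cannot improve it. For the standard design we give the sharp constant and a procedure attaining it (Theorem 2).
3. **Arbitrary mixtures.** We determine the minimax error over all designs and estimators, including the exact leading exponent in every regime (Theorem 3). The relative error can vanish even when $\omega T\to0$ (Corollary 1).

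## 2 Related Work

**Unbounded Confidence Sets.** Gleser and Hwang [3] and Dufour [4] show that valid confidence sets are unbounded with probability near $1-\alpha$ close to nonidentification. We use their limiting argument and the slow alternatives of [1]. The appendix of [1] notes that exact Gaussian calculations and refitting the level and slope would improve its constant. Theorem 1 carries this through to a matching upper bound. Our procedure follows Fieller's test inversion [5]. Our treatment of adaptivity parallels adaptive Gaussian composition in privacy [6].

**Mixtures and Moments.** Moment matching is the standard explanation for exponents that worsen with the number of mixture components [7]. Testing that number with squared polynomials is the moment-matrix idea of Lindsay [8]. For support-size estimation, Wu and Yang [9] obtain a logarithmic gain of the same form as the middle regime of Corollary 1. Their upper and lower bounds have different constants in the exponent. Donoho [10] reduces fixed-design linear problems to a modulus of continuity, which must then be evaluated.

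**Stable Extrapolation.** Two lines of work are closest to Theorem 3. Brown and Grabovsky [11] find the exponent $\frac2\pi\arcsin(1/v)$ for extrapolating a completely monotone function from $[0,1]$ to a fixed point $v$. We treat the limit at infinity, with a rate floor and discrete observations. In convergence acceleration, Chebyshev polynomials solve the noiseless problem. Scieur et al. [12] and Barré et al. [13] study versions with controlled coefficients, giving upper bounds and solutions in some parameter ranges.

Our proof draws on the constrained equilibrium measures of Rakhmanov [14] and on Newman's contour integrals of Blaschke products [15].

## 3 The Experiment and Its Corpus

**Dynamics.** A corpus is a finite positive measure $\mu$ on decay rates $\lambda>0$. Each atom is a *stock*, and its mass is that stock's eventual effect. In period $t$ the experimenter applies a dose $u_t\in[0,1]$ and observes

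$$y_t=cu_t+\sum_{j=1}^t h_ju_{t-j+1}+\varepsilon_t,\qquad h_j=\int(e^\lambda-1)e^{-\lambda j}\,\mu(d\lambda).\tag{2}$$

The noise is as in (1), with known variance $s^2=2\sigma_{\rm eff}^2/N$ for $N$ users per arm.

**Designs.** A design chooses $u_t$ from past observations and independent randomization. This includes switchbacks and staged ramps. The *step design* $u_t\equiv1$ has mean path

$$m_t=c+\int(1-e^{-\lambda t})\,\mu(d\lambda),$$

which is (1) when there is one stock.

**Targets.** The corpus effect $\Delta$ is the total mass of $\mu$. The total long-run effect is $\theta=c+\Delta$. Let $\mathcal M_k$ be the class of pairs $(c,\mu)$ with at most $k$ stocks. An upper endpoint $U$ is *valid* on $\mathcal M_k$ if it is at least the target with probability at least $1-\alpha$ under every member.

All our lower bounds hold for both targets. Attainment is stated for $\theta$, because a nearly instantaneous stock is confounded with $c$. In Theorems 1 and 2, attainment also holds for $\Delta$ if the rates have a known finite ceiling.

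**Notation.** $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Norms of paths are Euclidean.

## 4 Horizon and Measurability

### 4.1 What One Stock Reveals

Let $m^\perp$ be the residual of the mean path after a least-squares line is removed.

**Theorem 1 (Exact estimation floor).** *In model (1) with $T\ge3$, put $d=\|m^\perp\|/s$. Every endpoint valid on $\mathcal M_1$ satisfies*

$$P(U=\infty)\ \ge\ \Phi(z_\alpha-d)\ \ge\ \Phi(z_\alpha-\mathcal C/6).$$

*At each parameter value, the infimum of $P(U=\infty)$ over valid endpoints for $\theta$ equals $\Phi(z_\alpha-d)$.*

*Proof sketch.* A rising line is a limit of paths whose effects tend to infinity. Reporting a finite endpoint is therefore a level-$\alpha$ test against the nearest line. The Neyman–Pearson lemma bounds its power, and inverting the optimal test gives attainment (Appendix A.2).

At $\alpha=0.05$, a finite endpoint cannot be more likely than not until $\mathcal C$ exceeds $9.8$. This accounts for the order-of-magnitude gap between theory and simulation reported in [1].

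### 4.2 What Each Further Stock Costs

With several stocks, a bend in the path no longer suffices. Fast stocks can produce the bend while a slow stock keeps growing.

Suppose the corpus has exactly $k$ stocks, with effects $\Delta_i>0$ and per-period turnovers $x_i=1-e^{-\lambda_i}$, where $x_1<\dots<x_k$. Define

$$D_k=\min_q\sum_{i=1}^k\Delta_ix_i^2q(x_i)^2,$$

where $q$ ranges over monic polynomials of degree $k-1$. Put

$$\mathcal C_k=\frac{D_k\sqrt{S_{4k}}}{(2k)!\,s},\qquad d_k=\frac{D_k}{s}\left[\binom{T+2k}{4k+1}\Big/\binom{4k}{2k}\right]^{1/2}.$$

For one stock, $D_1=\Delta x_1^2$ and $\mathcal C_1\le\mathcal C$.

The *early regime* is any sequence of step experiments in which $k$ and the ratios $x_i/x_1$, $\Delta_i/\Delta_1$ are fixed, $T\ge2k+1$, $x_1T\to0$, and $d_k\to d\in(0,\infty)$. The horizon may be fixed or growing.

**Theorem 2 (Estimation floor for $k$ stocks).**

1. *Under every design, every endpoint valid on $\mathcal M_k$ has $P(U=\infty)\ge\Phi(z_\alpha-\mathcal C_k)$.*
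2. *In the early regime, all such endpoints have $\liminf P(U=\infty)\ge\Phi(z_\alpha-d)$.*
3. *For each $\alpha'\in(0,\alpha)$ there is a step-design endpoint for $\theta$, constructed from $k,T,s,\alpha,\alpha'$ and the data alone, that is valid on all of $\mathcal M_k$. In the early regime it has $\limsup P(U=\infty)\le\Phi(z_{\alpha'}-d)$.*

*Proof sketch.* Gauss–Radau quadrature replaces the corpus by $k-1$ stocks and one that never turns over, while matching $2k-1$ moments. The first mismatch is $D_k$. For attainment, we filter out every possible set of $k-1$ stocks and test whether curvature remains (Appendix A.3).

For $T\ge2k+1$, both $\mathcal C_k$ and $d_k$ have order $D_kT^{2k+1/2}\sqrt N/\sigma_{\rm eff}$. The horizon law in the early regime is therefore

$$T\asymp N^{-1/(4k+1)}.$$

Adaptive designs can change only its constant.

### 4.3 What an Arbitrary Mixture Allows

If the number of stocks is unrestricted, an extra slow stock can always be hidden, so some floor on turnover is needed. Fix $\omega\in(0,1]$ and $B>0$. Allow any $c$ and any $\mu$ on $[\omega,\infty)$ with $\Delta\le B$. Define

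$$R=\inf_{\text{design},\ \hat\theta}\ \sup_{c,\mu}\ \mathbb E|\hat\theta-\theta|,\qquad L=\log\frac{B\sqrt T}{s}=\frac12\log\frac{NTB^2}{2\sigma_{\rm eff}^2}.$$

**The exponent.** Put $\kappa=\sinh(\omega/2)$, $\xi_*=(1-e^{-\omega})^{-1/2}$ and $K_v(t)=\log\left|\frac{v+t}{v-t}\right|$. For $\xi\in[1,\xi_*]$ define

$$\rho(v)=\frac{\kappa(\xi^2-v^2)}{v\sqrt{|1-v^2|}},\qquad \varphi(t)=\frac2\pi\arcsin\min\{1,\rho(t)\}\quad(0<t<1),$$

$$\Psi(v)=\omega v+\int_0^1K_v(t)\varphi(t)\,dt,\qquad \ell(\xi)=\max_{[0,1]}\Psi,\qquad g(\xi)=\Psi(\xi).$$

The function $\ell$ is continuous and strictly increasing (Lemma 3). Choose $\xi$ with $\ell(\xi)=L/T$. Take $\xi=1$ if $L/T$ is below the range of $\ell$, and $\xi=\xi_*$ if it is above. Set

$$E=\min\{L,\ Tg(\xi)\}.$$

**Theorem 3 (Minimax error of the long-run effect).** *There is an absolute constant $C$ such that, for all $\omega\in(0,1]$, $T\ge1$ and $L>0$,*

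$$(2+E)^{-C}e^{-E}\ \le\ R/B\ \le\ (2+E)^Ce^{-E}.$$

*The step design with a linear estimator achieves the upper bound. The lower bound holds even when $c$ is known.*

*Proof sketch.* Select observation times with density $\varphi(t/T)$ and form the Blaschke product vanishing at them. Its inverse Laplace transform yields two corpora that no design separates. The residues of its reciprocal yield an estimator with the same exponent (Appendix B).

**Corollary 1 (Three regimes).**

1. *With absolute constants, $E\asymp\min\{L,\ \sqrt{\omega TL},\ T\sqrt\omega\}$.*
2. *If $L/T\to0$, then $E\sim L\,\gamma\big(\pi\omega T/(2L)\big)$, where $\gamma(r)=1$ for $r\ge1$ and*
$$\gamma(r)=\tfrac2\pi\big(\arcsin\sqrt r+\sqrt{r(1-r)}\big)\qquad(0\le r\le1).$$
3. *If $L\ge2\pi T$, then $E=2T\operatorname{artanh}\sqrt{1-e^{-\omega}}$.*

Thus $R/B\to0$ exactly when $\min\{L,\omega TL,\omega T^2\}\to\infty$. This can happen while the slowest stock shows a vanishing fraction of its effect.

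For large $D$, relative error $e^{-D}$ requires $L\gtrsim D$. Once $L$ exceeds a sufficient multiple of $D$, the necessary and sufficient horizon is

$$T\asymp\max\left\{\frac{D^2}{\omega L},\ \frac{D}{\sqrt\omega}\right\}.\tag{3}$$

In the range $1\ll D\ll L\ll T$, part 2 sharpens this to $T\sim\pi D^2/(8\omega L)$.

## 5 Discussion

**Implications for Practice.**

1. **Count the stocks before pricing traffic.** In the early regime with large $T$, halving the horizon takes 32 times the traffic with one stock, 512 times with two, and 8192 times with three.
2. **Keep the design simple.** The step design is optimal in the exponents of Theorems 2 and 3.
3. **Expect traffic to stop helping.** For an arbitrary mixture, no sample size reduces the horizon below the second term of (3).

**Limitations.** The model has a linear dose response and independent Gaussian noise of known variance. The sharp constant in Theorem 2 is asymptotic and specific to the step design. Theorem 3 assumes that $\omega$ and $B$ are known. We have not determined its polynomial factor, which may matter at moderate sample sizes.

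## 6 Conclusion

The $N^{-1/5}$ law is the most favorable member of a family. Each further stock adds four to the denominator of the exponent, and an arbitrary mixture leaves only a logarithmic return to traffic. In each case the lower bound survives adaptive experimentation, and an experiment switched once attains the same law.

---

**Appendix roadmap.** Appendix A proves Theorems 1 and 2. Appendix B proves Theorem 3 and Corollary 1.

## A Information Limits for Finitely Many Stocks

Constants in this appendix may depend on $k$ and on the fixed ratios of the early regime.

### A.1 Two reductions

Write $\nu=\sum_i\Delta_ix_i\delta_{x_i}$, so that $h_j=\int(1-x)^{j-1}\nu(dx)$. A *limit system* is a pair $(c',\nu')$ in which $\nu'$ has $k$ positive atoms in $[0,1)$, one of them at $0$. The same formula for $h_j$ defines its law through (2).

For any design and any two systems, the chain rule gives

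$$\mathrm{KL}=\tfrac12\,\mathbb E\sum_{t\le T}\delta_t^2,\tag{4}$$

where $s\delta_t$ is the difference between their conditional means in period $t$.

**Lemma 1 (Lower bound).** *Suppose the true system and a limit system satisfy $\sum_t\delta_t^2\le d^2$ on every dose path the design can produce. Then every endpoint valid on $\mathcal M_k$ has $P(U=\infty)\ge\Phi(z_\alpha-d)$.*

*Proof.* Let $P'$ be the law of the limit system. Moving its atom from $0$ to a small $x>0$ gives a member of $\mathcal M_k$ with $\Delta\ge\nu'(\{0\})/x$. As $x\downarrow0$, both targets diverge, and the law converges to $P'$ in total variation by (4). Hence $P'(U\ge M)\ge1-\alpha$ for every $M$. It follows that $P'(U<\infty)\le\alpha$.

Append an artificial Gaussian observation of unit variance. Give it mean $0$ under $P'$ and conditional mean $\delta_{T+1}=(d^2-\sum_{t\le T}\delta_t^2)^{1/2}$ under $P$. Under $P'$ the log-likelihood ratio is

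$$\sum_{t\le T+1}\delta_tZ_t-d^2/2,$$

with independent standard normal $Z_t$ and predictable $\delta_t$. Successive conditioning gives $\mathbb E'\exp(a\sum\delta_tZ_t-a^2d^2/2)=1$ for all real $a$. Thus $\sum\delta_tZ_t\sim N(0,d^2)$. The Neyman–Pearson lemma now gives $P(U<\infty)\le1-\Phi(z_\alpha-d)$. ∎

For $v\in\mathbb R^T$ put $\hat v(x)=\sum_tv_t(1-x)^t$. Under the step design,

$$\langle v,m\rangle=\theta\,\hat v(0)-\sum_i\Delta_i\hat v(x_i).\tag{5}$$

For $r\in[0,1]^{k-1}$ put $q_r(x)=\prod_i(x-r_i)$.

**Lemma 2 (Test inversion).** *Let $v_r$ be nonzero vectors, continuous in $r$, with $\hat v_r$ divisible by $x^2q_r$. For each $\alpha'\in(0,\alpha)$ there is a valid endpoint for $\theta$ that equals $+\infty$ only if*

$$\langle v_r,y\rangle\le z_{\alpha'}s\|v_r\|\quad\text{for some }r\in[0,1]^{k-1}.$$

*Proof.* Represent each candidate in $\mathcal M_k$ by $x_1\le\dots\le x_k$, allowing zero effects, and take $r=(x_2,\dots,x_k)$. Retain the candidate if its mean $m$ satisfies both conditions:

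- $\langle v_r,y-m\rangle\le z_{\alpha'}s\|v_r\|$;
- $\|y-m\|$ is at most the $(1-\alpha+\alpha')$-quantile of $\|\varepsilon\|$.

The truth is retained with probability at least $1-\alpha$. Let $U$ be the supremum of $\theta$ over retained candidates.

Suppose retained candidates have $\theta\to\infty$. Their mean paths are bounded. The nonnegative numbers $w_i=\Delta_ix_i(1-x_i)$ sum to $m_2-m_1$, so they are bounded too. Since $\theta=m_1+\sum_iw_i/x_i$, we must have $x_1\to0$. By (5),

$$\langle v_r,m\rangle=-\Delta_1\hat v_r(x_1)=O(\Delta_1x_1^2)\to0.$$

Passing to a subsequence along which $r$ converges proves the claim. ∎

If rates have a known ceiling $\bar\lambda$, then $\Delta\le e^{\bar\lambda}(\theta-m_1)$. The lemma then holds for $\Delta$ as well.

### A.2 Proof of Theorem 1

The path $m$ increases, so its least-squares line $c'+\beta t$ has $\beta>0$. This line is the mean of the limit system $(c',\beta\delta_0)$. Lemma 1 gives the first inequality.

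Next, continuous convex functions $f_1,f_2$ on $[1,T]$ satisfy $\langle f_1^\perp,f_2^\perp\rangle\ge0$. To see this, assume that $f_1^\perp$ is not zero on the grid. It is convex and sums to zero, so it is nonpositive exactly on a nondegenerate interval. Subtract from $f_2$ its chord over that interval. The result is nonpositive inside the interval and nonnegative outside. Every term of its inner product with $f_1^\perp$ is therefore nonnegative. Subtracting a line does not change that inner product.

Apply this to $f_1=-m$ and $f_2=m+\Delta\omega^2t^2/2$. Then

$$\|m^\perp\|^2\le\|(f_1+f_2)^\perp\|^2=\frac{\Delta^2\omega^4}{4}\cdot\frac{T(T^2-1)(T^2-4)}{180}\le\frac{\Delta^2\omega^4}{4}\cdot\frac{S_4}{36},$$

because $S_4\ge T^5/5$. Hence $d\le\mathcal C/6$.

For attainment at a given parameter value, use its residual $v=m^\perp$ in Lemma 2. This vector is orthogonal to $1$ and $t$, so $x^2$ divides $\hat v$. The resulting endpoint is valid on all of $\mathcal M_1$. At the given value it has $P(U=\infty)\le\Phi(z_{\alpha'}-d)$. Let $\alpha'\uparrow\alpha$. ∎

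### A.3 Proof of Theorem 2

**Part 1.** We use the Gauss–Radau formula [16, §1.4]. Let $q$ attain $D_k=\min_q\int xq^2\,d\nu$. Its roots are simple and lie in $(x_1,x_k)$. There is a measure $\nu'$ with positive weights at $0$ and at these roots such that each smooth $f$ satisfies

$$\int f\,d(\nu-\nu')=D_k\frac{f^{(2k-1)}(\zeta)}{(2k-1)!}\quad\text{for some }\zeta\in[0,x_k].\tag{6}$$

Taking $f=(1-x)^{j-1}$ gives $|h_j-h_j'|\le D_k\binom{j-1}{2k-1}$. For the limit system $(c,\nu')$ and every dose path,

$$s|\delta_t|\le D_k\binom t{2k}\le \frac{D_kt^{2k}}{(2k)!}.$$

Lemma 1 applies with $d=\mathcal C_k$.

**Part 2.** Put $n=2k$. Let

$$Q(t)=\binom tn-\sum_{j<n}\beta_j\binom tj$$

be the least-squares residual on $\{1,\dots,T\}$. The norm formula for discrete Chebyshev polynomials [16, §1.5] gives

$$\|Q\|^2=\binom{T+n}{2n+1}\Big/\binom{2n}n\asymp T^{2n+1}.$$

Thus $d_k=D_k\|Q\|/s$.

We also have $\beta_j=O(T^{n-j})$. Indeed, the fitted polynomial has root mean square at most $T^n$ on the grid. For polynomials of degree below $n$ in $t/T$, this norm is equivalent to the coefficient norm uniformly in $T>n$. The $j$th derivative is therefore $O(T^{n-j})$ on $[0,T]$, and $\beta_j$ is the $j$th forward difference at $0$.

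Write $\nu_j=\int x^j\,d\nu$. Then

$$m_t=c+\sum_{j\ge0}(-1)^j\binom t{j+1}\nu_j.$$

We seek a limit system with $c-c'=D_k\beta_0$ and

$$(-1)^j(\nu_j-\nu_j')=D_k\beta_{j+1},\qquad0\le j\le n-2.$$

Rescale locations by $x_1$ and masses by $\Delta_1x_1$. Then $\nu$ and its Radau rule are fixed measures. Since $D_k\asymp\Delta_1x_1^n$, the requested change in the $j$th rescaled moment is $O((x_1T)^{n-1-j})=o(1)$.

The map from the rule's $k$ weights and $k-1$ nonzero nodes to these moments has a nonsingular confluent Vandermonde Jacobian. By the inverse function theorem, the requested system eventually exists. In rescaled units it converges to the Radau rule.

By (6), $\nu_{n-1}-\nu'_{n-1}=D_k(1+o(1))$. Higher moments contribute $O(\Delta_1(x_1T)^{n+1})=o(D_kT^n)$ to each mean. Hence $m_t-m_t'=-D_kQ(t)+o(D_kT^n)$ uniformly in $t$. So $\|m-m'\|/s\to d$, and Lemma 1 applies.

**Part 3.** Expanding $(1-x)^t$ and using the orthogonality of $Q$ gives $\hat Q(x)=x^n\psi(x)$ for a polynomial $\psi$. By Cauchy–Schwarz on the higher terms,

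$$\psi(x)=\|Q\|^2(1+O(xT))\quad\text{for }0\le xT\le1.$$

Let $J$ be the partial-sum operator on $\mathbb R^T$. Then $\|J\|\le T$, and $\widehat{Jv}=\hat v/x$ whenever $\hat v(0)=0$. Define

$$v_r=-\prod_{i=1}^{k-1}(I-r_iJ)^2Q,\qquad\text{so that}\quad\hat v_r=-x^2q_r^2\psi.$$

Use the endpoint of Lemma 2. By (5), uniformly in $r$,

$$\langle v_r,m\rangle=(1+o(1))\|Q\|^2\sum_i\Delta_ix_i^2q_r(x_i)^2.\tag{7}$$

All $v_r$ lie in one space of dimension at most $2k-1$. The projection of $\varepsilon/s$ onto that space has norm $O_P(1)$.

First suppose $\max_ir_i\le\sqrt{x_1/T}$. Then $\|v_r+Q\|=o(\|Q\|)$, and the sum in (7) is at least $D_k$. Uniformly over these $r$,

$$\frac{\langle v_r,y\rangle}{s\|v_r\|}\ge d-\frac{\langle Q,\varepsilon\rangle}{s\|Q\|}-o_P(1).\tag{8}$$

Now suppose $\max_ir_i>\sqrt{x_1/T}$. Values at the $k$ fixed points $x_i/x_1$ define a norm on polynomials of degree below $k$. Comparing it with the coefficient norm shows that the sum in (7) is $\gtrsim D_k\prod_i(1+r_i/x_1)^2$. Also $\|v_r\|\le\|Q\|\prod_i(1+r_iT)^2$. Therefore

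$$\frac{\langle v_r,m\rangle}{s\|v_r\|}\gtrsim d_k\prod_i\left(\frac{1+r_i/x_1}{1+r_iT}\right)^2\ge\frac{d_k}{x_1T}\to\infty.$$

With probability tending to one, none of these $r$ satisfies the inequality of Lemma 2. Part 3 now follows from (8). ∎

## B Minimax Error for Arbitrary Mixtures

Here $C$ denotes absolute constants that may change between occurrences.

### B.1 The potential

**Lemma 3.** *Put $p=\kappa\xi^2$. The set where $\rho\le1$ in $(0,1]$ is an interval $[v_-,v_+]$, with $\rho(1)$ defined as a limit. The function $\Psi$ is continuous, $\Psi(0)=0$, and*

$$\Psi'=\begin{cases}2\operatorname{arcosh}\rho&\text{on }(0,v_-),\\0&\text{on }(v_-,v_+),\\-2\operatorname{arcosh}\rho&\text{on }(v_+,1),\\-2\operatorname{arsinh}\rho\le\omega&\text{on }(1,\infty).\end{cases}$$

*Hence $\Psi=\ell$ on $[v_-,v_+]$, $g=\min_{v\ge1}\Psi(v)\le\ell$, and $g(1)=\ell(1)$. The function $\ell(\xi)$ is continuous and strictly increasing. Moreover $p<1$, $v_-^2\le\min\{p,\frac34\}$, and*

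$$\frac{\pi p}{\sqrt{1+p^2}}\le\ell\le\frac{\pi p}{\sqrt{1-v_-^2}},\qquad\omega\xi\le g\le2\omega\xi.\tag{9}$$

*Proof.* For $a\ge1$, consider the quadratic equation

$$\kappa^2(\xi^2-w)^2=a^2w(1-w).\tag{10}$$

Its discriminant is $a^2[a^2-4\kappa^2\xi^2(\xi^2-1)]$, which is nonnegative because $\xi\le\xi_*$. Its roots are therefore real, and they must lie in $[0,1]$. For $a=1$ they are $v_\pm^2$, and $v_-v_+=p/\cosh(\omega/2)$. Since $p\le\kappa\xi_*^2=e^{\omega/2}/2$, the bounds on $p$ and $v_-$ follow. When $\xi=1$ we have $v_+=1$.

We claim that, for $w\notin[0,1]$,

$$G(w):=\int_0^1\frac{\varphi(\sqrt u)}{w-u}\,du=\omega+2\operatorname{arsinh}\frac{\kappa(\xi^2-w)}{\sqrt{w(w-1)}},\tag{11}$$

where the square root is asymptotic to $w$. By (10), the argument of arsinh avoids the cuts $\{\pm ia:a\ge1\}$. Both sides are thus holomorphic, and both vanish at infinity. In the upper half-plane their imaginary parts are bounded. Except at $0$ and $1$ they have the same boundary values, namely $-\pi\varphi(\sqrt u)$ on $(0,1)$ and zero elsewhere. This proves (11).

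The function $\Psi$ is the boundary real part of $\omega z+\int_0^1\log\frac{z+t}{z-t}\,\varphi(t)\,dt$, whose derivative is $\omega-G(z^2)$. So (11) gives the stated derivative, up to signs on $(0,v_-)$ and $(v_+,1)$. On each of these intervals $\varphi=1$, and $\Psi'$ is continuous and nonzero. The signs follow from $G(w)=\log w+O(1)$ near $0$ and, if $v_+<1$, from $G(w)=-\log(w-1)+O(1)$ near $1$. On $(1,\infty)$ we have $G>0$, so $\Psi'\le\omega$.

It follows that $\ell=2\int_0^{v_-}\operatorname{arcosh}\rho$. This is continuous and strictly increasing in $\xi$, because both $\rho$ and $v_-$ increase continuously with $\xi$.

We have $\rho\ge p\sqrt{1-v^2}/v$ on $(0,1)$ and $\rho\le p/(v\sqrt{1-v_-^2})$ on $(0,v_-)$. Integrating over the level sets $\{\rho>\cosh y\}$ gives

$$2\int_0^\infty\frac{p\,dy}{\sqrt{p^2+\cosh^2y}}\le\ell\le\frac{2p}{\sqrt{1-v_-^2}}\int_0^\infty\frac{dy}{\cosh y}.$$

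This yields the bounds on $\ell$. Finally, $K_\xi(t)\le2t\xi/(\xi^2-t^2)$ gives $0\le g-\omega\xi\le\xi G(\xi^2)=\omega\xi$. When $\xi=1$, the value $G(1)$ is the limit from the right. ∎

### B.2 Integer observation times

Fix $\xi$ and a real number $\tau\ge1$. Put $\Lambda=\tau\ell$ and $\mathcal E=\tau g$. By Lemma 3, $\omega\tau\le\mathcal E\le\Lambda$ and $\tau p\le\Lambda$.

**Lemma 4.** *There is a set $S\subseteq\{1,\dots,\lfloor\tau\rfloor\}$ containing $\lfloor\tau\rfloor$ such that*

$$\Pi(z)=\prod_{j\in S}\frac{z-j}{z+j},\qquad H(z)=e^{-\omega z}\Pi(z)$$

*have the following properties.*

- *(a) For real $z\ge\tau+1/\omega$, $\ |\log H(z)+\tau\Psi(z/\tau)|\le2\log(1+2\mathcal E)$.*
- *(b) For integers $1\le t\le\tau$, $\ |H(t)|\le(2+\Lambda)^Ce^{-\Lambda}$. These values are zero if $\xi=\xi_*$.*
- *(c) $\sum_{j\in S}\omega/|H'(j)|\le(2+\Lambda)^Ce^\Lambda$.*

*Proof.* Let $\sigma$ be the measure with density $\varphi(t/\tau)\in(0,1]$ on $(0,\tau)$. Then $\tau\Psi(z/\tau)=\omega z+\int K_z\,d\sigma$. Put

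$$M(t)=\sigma((0,t])-\sigma((0,\lfloor\tau\rfloor]),\qquad S=\{1\le j\le\tau:\lfloor M(j)\rfloor>\lfloor M(j-1)\rfloor\}.$$

This set contains $\lfloor\tau\rfloor$. It also contains every $j$ for which the density is one throughout $(j-1,j)$. That covers all $j\le\tau$ when $\xi=\xi_*$, since then $v_-=v_+$.

Because $0\le M(t)-\lfloor M(\lfloor t\rfloor)\rfloor<2$, every interval $I$ satisfies $|\#(S\cap I)-\sigma(I)|\le2$. The level set $\{K_z>y\}$ is the interval $(z\tanh\frac y2,\ z\coth\frac y2)$. Integrating over $0<y<Y$ gives

$$\Big|\sum_{j\in S}\min\{K_z(j),Y\}-\int\min\{K_z,Y\}\,d\sigma\Big|\le2Y.\tag{12}$$

*Part (a).* For these $z$, we have $K_z\le\log(1+2\omega\tau)\le\log(1+2\mathcal E)$ on $(0,\tau]$. Apply (12) with $Y=\log(1+2\mathcal E)$.

*Part (b).* We have $\varphi(v)\le p/(v\sqrt{1-v^2})$, and this bound has antiderivative $-p\operatorname{arcosh}(1/v)$. The inequality $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$ then gives

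$$\sigma((t_1,t_2))\le\Lambda\operatorname{arcosh}(t_2/t_1)\qquad(0<t_1<t_2).\tag{13}$$

From now on take $Y=\log(4+8\Lambda^2)$. By (13),

$$\int(K_z-Y)_+\,d\sigma\le\Lambda\int_Y^\infty\frac{\sqrt2\,dy}{\sinh(y/2)}\le C.$$

Together with (12), this gives $|H(t)|\le(2+\Lambda)^Ce^{-\tau\Psi(t/\tau)}$.

If $t\in S$, then $H(t)=0$. Otherwise $(t-1,t)$ meets $[\tau v_-,\tau v_+]$. Either $\tau\Psi(t/\tau)=\Lambda$, or $t=\tau v_++\delta$ with $0<\delta\le1$. In the second case, $\rho(v)^2\le(1-v_+)/(1-v)$ on $(v_+,1)$ and $\delta\le\tau(1-v_+)$. Using $2\operatorname{arcosh}\rho\le\log(4\rho^2)$, we obtain

$$\Lambda-\tau\Psi(t/\tau)\le\int_0^\delta\log\frac{4\delta}{\delta-u}\,du<3.$$

*Part (c).* If $i<j$ belong to $S$, then $M(j)-M(i-1)>1$. For $i>1$, (13) gives $j/(i-1)\ge1+1/(2\Lambda^2)$. Hence $j-i+1\ge j/(1+2\Lambda^2)$, which also holds for $i=1$. Therefore

$$K_i(j)=K_j(i)\le\log\frac{4j}{j-i+1}\le Y.$$

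By (12) and $\Psi\le\ell$ on $[0,1]$, each $j\in S$ satisfies

$$\frac1{|H'(j)|}=2j\exp\Big(\omega j+\sum_{i\in S\setminus\{j\}}K_j(i)\Big)\le2j\,e^{\Lambda+2Y}.$$

The interval discrepancy bound gives $\sum_{j\in S}j\le\int t\,d\sigma+2\tau\le2\tau(\Lambda+1)$. Since $\omega\tau\le\Lambda$, part (c) follows. ∎

### B.3 The estimator

**Lemma 5.** *If $\mathcal E$ exceeds an absolute constant, there are real weights $(a_j)_{j\in S}$ summing to one with*

$$\sup_{\lambda\ge\omega}\Big|\sum_ja_je^{-\lambda j}\Big|\le(2+\mathcal E)^Ce^{-\mathcal E},\qquad\sum_j|a_j|\le(2+\Lambda)^Ce^{\Lambda-\mathcal E}.$$

*Proof.* Define

$$W(z)=\frac{(1-e^{-\omega z/2})^2}{\omega z^2},\qquad F(\lambda)=\sum_{j\in S}\frac{W(j)}{H'(j)}e^{-\lambda j}.$$

The function $W$ is entire, $0<W(j)\le\omega/4$, and $\int_{\mathbb R}|W(iy)|\,dy=\pi$. The value $F(\lambda)$ is the sum of the residues of $e^{-(\lambda-\omega)z}W(z)/\Pi(z)$. For $\lambda\ge\omega$ this function is $O(|z|^{-2})$ at infinity in the right half-plane. Since $|\Pi|=1$ on the imaginary axis, $|F(\lambda)|\le\frac12$.

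We take $a_j=W(j)/(H'(j)F(0))$. By Lemma 4(c), it remains to prove

$$F(0)\ge(2+\mathcal E)^{-C}e^{\mathcal E}.\tag{14}$$

Expand $1/\Pi(z)=\sum_{n\ge0}b_nz^{-n}$ for $|z|>\lfloor\tau\rfloor$. Integrating over a large circle gives

$$F(0)=\sum_{n\ge1}\frac{(1-2^{-n})\,b_n\omega^n}{(n+1)!}.$$

The sequence $(b_n)$ is a convolution of the sequences $(1,j)$ and $(1,j,j^2,\dots)$ for $j\in S$. Convolution preserves log-concavity of nonnegative sequences without internal zeros [17]. So $b_n>0$, and the ratios $b_{n+1}/b_n$ are nonincreasing with limit $\lfloor\tau\rfloor$.

Let $n$ maximize $b_n\omega^n/n!$, and call the maximum $V$. Since $b_0=1$, we have $1+F(0)\ge V/(2n+2)$. Maximality and log-concavity give

$$b_{i+1}/b_i\le(n+1)/\omega\quad(i\ge n),\qquad b_{i+1}/b_i\ge n/\omega\quad(i<n).$$

Put $z=(n+3)/\omega$. Then $z\ge\lfloor\tau\rfloor+2/\omega\ge\tau+1/\omega$. The terms $b_iz^{-i}$ with $i\ge n$ decay with ratio at most $(n+1)/(n+3)$. Each earlier term is at most $e^3b_nz^{-n}$. By Stirling's formula,

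$$1/H(z)\le C(n+3)e^{n+3}b_nz^{-n}\le C(n+3)^2V.$$

Let $\chi=-\log H(z)$. Since $0<\Pi(z)<1$, we have $\chi\ge n+3$. Hence $1+F(0)\ge e^\chi/(C\chi^3)$. Lemmas 3 and 4(a) give $\chi\ge\mathcal E-2\log(1+2\mathcal E)$. This proves (14) for large $\mathcal E$. ∎

**Upper bound in Theorem 3.** Use the step design. The sample mean has risk at most $2B$, which suffices when $E$ is bounded by an absolute constant.

Otherwise put $T_0=E/g$ and $L_0=T_0\ell$. The definition of $E$ and the identity $g(1)=\ell(1)$ give $T_0\le T$ and $E\le L_0\le L$. For an absolute constant $A\ge1$ chosen below, set

$$\eta=\frac{A\log L_0}{L_0},\qquad\tau=(1-\eta)T_0.$$

For large $E$ we have $\eta\le\frac12$, and $\tau\ge1$ because $\ell<2\pi$. Moreover

$$\Lambda=L_0-A\log L_0,\qquad E-A\log E\le\mathcal E\le E.$$

Put $n_0=T-\lfloor\tau\rfloor+1\ge\eta T$. With the weights of Lemma 5, define

$$\hat\theta=\sum_{j\in S}a_j\cdot\frac1{n_0}\sum_{i=0}^{n_0-1}y_{j+i}.$$

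Since $m_t=\theta-\int e^{-\lambda t}\,d\mu$, the absolute bias is at most $B(2+\mathcal E)^Ce^{-\mathcal E}$. By the triangle inequality in $L^2$, the standard deviation is at most

$$\frac{s}{\sqrt{\eta T}}\sum_j|a_j|\le Be^{-\mathcal E}(2+L_0)^CL_0^{1/2-A}.$$

For $A$ large enough this is at most $Be^{-\mathcal E}$. Finally, $e^{-\mathcal E}\le E^Ae^{-E}$. ∎

### B.4 Indistinguishable corpora

**Lower bound in Theorem 3.** Let $\nu$ be a signed measure on $[\omega,\infty)$ with total variation at most one. Define $h_j$ from $\nu$ as in (2), and suppose $\sum_{j\le T}|h_j|\le e^{-L}$.

The corpora $B\nu_+$ and $B\nu_-$, with $c=0$, are admissible. On every dose path their conditional means differ by at most $Be^{-L}=s/\sqrt T$. By (4) and Pinsker's inequality, their laws are within $\frac12$ in total variation under every design. Le Cam's two-point bound gives

$$R\ge\tfrac14B\,\big|\nu([\omega,\infty))\big|.\tag{15}$$

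Taking $\nu=e^{-L}\delta_\omega$ gives $R\ge Be^{-L}/4$. This settles the case $E=L$.

Otherwise $E=Tg(\xi)$. If $\xi=\xi_*$, take $\tau=T$. If $\xi<\xi_*$, then $L=T\ell$, and we take

$$\tau=T\left(1+\frac{A\log(2+L)}{L}\right),\qquad\text{so that}\quad\Lambda=L+A\log(2+L).$$

In both cases $\mathcal E\le E+A\log(2+E)$, because $\log(2+x)/x$ decreases.

The rational function $\omega\Pi(z)/(1+\omega z)$ vanishes at infinity and has only negative poles. It is therefore the Laplace transform of a real function $f$ on $[0,\infty)$. Plancherel's theorem gives $\int f^2=\omega/2$. Define

$$\nu(d\lambda)=\frac{f(\lambda-\omega)}{e^\lambda-1}\,d\lambda\qquad(\lambda\ge\omega).$$

Cauchy–Schwarz and $e^\lambda-1\ge\lambda$ bound its total variation by $1/\sqrt2$. Its response and total mass are

$$h_j=\frac{\omega H(j)}{1+\omega j},\qquad\nu([\omega,\infty))=\sum_{j\ge1}h_j.$$

By Lemma 4(b), the sum $\sum_{j\le\tau}|h_j|$ is zero if $\xi=\xi_*$. Otherwise it is at most $\Lambda(2+\Lambda)^Ce^{-\Lambda}$, which is at most $e^{-L}$ for a large absolute constant $A$. Thus (15) applies.

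All $h_j$ with $j>\tau$ are positive. The interval $[\xi\tau+1/\omega,\ \xi\tau+2/\omega]$ contains at least $1/(2\omega)$ integers. At each of them, Lemma 3 gives $\tau\Psi(j/\tau)\le\mathcal E+2$ and $1+\omega j\le\mathcal E+3$. By Lemma 4(a),

$$\sum_{j\ge1}h_j\ge\frac{e^{-\mathcal E-2}}{2(\mathcal E+3)(1+2\mathcal E)^2}-e^{-L}\ge(2+E)^{-C}e^{-E}-e^{-L}.$$

Insert this into (15) and average with $R\ge Be^{-L}/4$. ∎

### B.5 Proof of Corollary 1

**Part 1.** By (9), $\ell\asymp\omega\xi^2$ and $g\asymp\omega\xi$. Also $\xi_*\asymp\omega^{-1/2}$. Below the range of $\ell$ we have $L\lesssim\omega T$ and $E=L$. Within it, $\omega T\lesssim L\lesssim T$ and $E\asymp\sqrt{\omega TL}$. Above it, $L\gtrsim T$ and $E\asymp T\sqrt\omega$.

**Part 2.** Put $r=\pi\omega T/(2L)$. It suffices to treat two cases along subsequences.

First suppose $\ell(\xi)=L/T\to0$. By (9), $p\to0$, $\omega\to0$ and $\ell\sim\pi\omega\xi^2/2$. Thus $r\sim\xi^{-2}$. The ratio $\varphi/\rho$ is at most one and tends pointwise to $2/\pi$. Also $K_\xi(t)\rho(t)\le2\kappa\xi/\sqrt{1-t^2}$. Dominated convergence gives

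$$g=\omega\xi+\frac2\pi\int_0^1K_\xi\rho\,dt+o(\omega\xi).$$

Differentiating in $\xi$ and comparing limits at infinity verifies

$$\int_0^1\frac{K_\xi(t)\,dt}{t\sqrt{1-t^2}}=\pi\arcsin\frac1\xi,\qquad\int_0^1\frac{tK_\xi(t)\,dt}{\sqrt{1-t^2}}=\pi\big(\xi-\sqrt{\xi^2-1}\big).$$

Hence $g\sim\omega[\xi^2\arcsin(1/\xi)+\sqrt{\xi^2-1}]$ and $E/L=g/\ell\sim\gamma(\xi^{-2})$. The function $\gamma$ is nondecreasing and concave with $\gamma(0)=0$, so $\gamma(\xi^{-2})\sim\gamma(r)$.

Now suppose $L/T<\ell(1)$, so that $E=L$. If $\omega\to0$, then (9) gives $\liminf r\ge1$. If $\omega$ stays away from zero, then $r\to\infty$. Either way $\gamma(r)\to1$.

**Part 3.** Since $\ell<2\pi$, we have $\xi=\xi_*$, $\varphi\equiv1$ and $E=Tg(\xi_*)$. Direct integration gives

$$g(\xi_*)=\xi_*\big[\omega+\log(1-\xi_*^{-2})\big]+\log\frac{\xi_*+1}{\xi_*-1}=2\operatorname{artanh}\sqrt{1-e^{-\omega}}.\qquad∎$$
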